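# A High-Gain Nonlinear Observer with a Limited Number of Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz system of dimension $n$ in canonical observability form, the standard high-gain observer multiplies $n$ signals by powers of its high-gain parameter. The observer of Astolfi and Marconi, which stops at power 2, multiplies $2n-2$. We ask how few such gains are needed, among time-invariant observers that are linear apart from the copy of the nonlinearity and satisfy the usual error bound. With powers up to $p$, where $2\le p\le n$, the answer lies between $n/p$ and $n/p^{1-o(1)}$. In particular, $\exp O(\sqrt{\log n\,\log\log n})$ gains suffice when $p=n$. For $p=2$ the minimum is exactly $n$, and it is attained in dimension $2n-2$.

**Index Terms.** Nonlinear observers, high-gain observers, realization complexity.

## I. Introduction

We study observers for the single-output system
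$$
\dot x=A_nx+B_n\varphi(x)+d(t),\qquad y=C_nx+\nu(t). \tag{1}
$$
Here $x\in\mathcal X\subseteq\mathbb R^n$ with $n\ge2$, and the disturbance $d$ and the noise $\nu$ are bounded and measurable. The matrix $A_n$ has ones on its superdiagonal and zeros elsewhere, $B_n=(0,\dots,0,1)^\top$ and $C_n=(1,0,\dots,0)$. We assume that $\varphi$ is Lipschitz on $\mathcal X$, and denote by $\varphi_s$ a globally Lipschitz function that coincides with $\varphi$ there.

The classical high-gain observer [1], [2] is
$$
\dot{\hat x}=A_n\hat x+B_n\varphi_s(\hat x)+\operatorname{diag}(\ell,\dots,\ell^n)\,K_n\,(y-C_n\hat x),
$$
with $A_n-K_nC_n$ Hurwitz and $\ell$ large. Astolfi and Marconi [3] showed that additional states can ease its implementation. Their observer has dimension $2n-2$, obeys the same error bound, and contains only $\ell$ and $\ell^2$. Variants and extensions are given in [4]–[7], and observers with a filtered output injection in [8].

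In [3] the lower power comes with a larger number of gains: the multipliers that must grow with $\ell$, and be reset whenever $\ell$ is retuned, go from $n$ to $2n-2$. To our knowledge, this number grows at least linearly in $n$ in all the subsequent designs. This note asks whether additional states can reduce the *number* of gains, and how that number depends on their power.

To make the question precise, consider observers
$$
\dot\xi=F(\ell)\xi+G(\ell)y+E\varphi_s(\hat x),\qquad \hat x=L\xi,\qquad \xi\in\mathbb R^N, \tag{2}
$$
$$
\big(F(\ell)\;\;G(\ell)\big)=\big(F_0\;\;G_0\big)+\sum_{j=1}^k\ell^{p_j}\,b_jg_j^\top, \tag{3}
$$
where $b_j\in\mathbb R^N$, $g_j\in\mathbb R^{N+1}$ and $p_j>0$. These data and $F_0,G_0,E,L$ depend neither on $\ell$ nor on $\varphi$. Each term of the sum multiplies one scalar signal by a power of $\ell$. We call $k$ the *number of gains* and $\max_jp_j$ the *gain power*.

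We call (2)–(3) a *high-gain observer* if there is a constant matrix $T$, with $LT=I_n$, that has the following property. For all $\mathcal X,\varphi,\varphi_s$ as above there are $c_1,\dots,c_4>0$ and $\ell^\star\ge1$ such that $\eta=\xi-Tx$ satisfies
$$
\|\eta(t)\|\le\max\Big\{c_1\ell^{n-1}e^{-c_2\ell t}\|\eta(0)\|,\;\;c_3\|\ell^{-1}\Gamma(\ell)d\|_\infty,\;\;c_4\ell^{n-1}\|\nu\|_\infty\Big\} \tag{4}
$$
for all $\ell\ge\ell^\star$ and all initial conditions, as long as $x$ remains in $\mathcal X$. Here $\Gamma(\ell)=\operatorname{diag}(\ell^{n-1},\dots,\ell,1)$. Since $\hat x-x=L\eta$, this is the bound of [3, Proposition 1], imposed on the whole observer state.

For integers $2\le p\le n$, let $k^\star(n,p)$ be the least number of gains of a high-gain observer with gain power at most $p$, and put
$$
q=\Big\lceil\frac{n-1}{p-1}\Big\rceil,\qquad\text{so that}\qquad \frac np\le q\le\frac{4n}p .
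$$
We prove that
$$
q\;\le\;k^\star(n,p)\;\le\;\min\{q\,\kappa(p),\;2q+2p-2\},\qquad k^\star(n,2)=n,
$$
where $\kappa(p)=\exp O(\sqrt{\log p\,\log\log p})=p^{o(1)}$ as $p\to\infty$. Thus $k^\star(n,p)$ has order $n/p$ for $p\le\sqrt n$, and the same holds up to a factor $p^{o(1)}$ for all $p\le n$. When $p=n$, the number of gains grows more slowly than any positive power of $n$.

The proof rests on stabilizing a few very long integrator chains by static output feedback. Generic pole placement with $k$ inputs and $k$ outputs handles orders below $k^2$ [9], whereas we need orders superpolynomial in $k$. The closest precedent we know, and the source of the idea of recursive sharing, is Carstensen's construction of parametric shortest paths with $k^{\Omega(\log k)}$ breakpoints [10], [11]. See also [12] for sparse expressions with superpolynomially many real roots. Those results count breakpoints or real roots. An observer requires in addition that every eigenvalue of the realization be stable.

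## II. Main Result

The construction uses the following lemma. For an integer $m\ge2$, set
$$
\kappa(m)=\min_{r\in\{1,2,\dots\}}\;4^r\,(4r+6)^{\lceil(\log_2m)/r\rceil}.
$$
This function is nondecreasing. For large $m$, the choice $r=\lceil\sqrt{\log_2m\,\log_2\log_2m}\,\rceil$ gives the estimate stated in the Introduction.

**Lemma 1.** *For every $m\ge2$ there are $k\le\kappa(m)$, integers $a_1,\dots,a_k\in[1,m]$ with $a_1=m$, and $K\in\mathbb R^{k\times k}$ such that*
$$
\det\big(\operatorname{diag}(s^{a_1},\dots,s^{a_k})+K\big) \tag{5}
$$
*is a Hurwitz polynomial.*

A recursive construction is given in the Appendix.

With these data, a *cell* of order $m$ and parameter $\ell$ is the system
$$
\begin{aligned}
\dot z&=A_mz+B_m\big(\psi-\ell^m(K\zeta)_1\big),\\
\dot w_j&=A_{a_j}w_j-B_{a_j}\ell^{a_j}(K\zeta)_j,\qquad j=2,\dots,k,\\
\zeta&=\operatorname{col}\big(z_1-\upsilon,\;C_{a_2}w_2,\;\dots,\;C_{a_k}w_k\big),
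\end{aligned} \tag{6}
$$
with scalar inputs $\upsilon,\psi$ and output $z\in\mathbb R^m$.

The observer consists of $q$ cells that overlap in one component, like the second-order blocks of [3]. Fix integers $m_1,\dots,m_q\in[2,p]$ with $\sum_i(m_i-1)=n-1$. Cell $i$ has order $m_i$, parameter $\theta_i\ell$ and output $z^i$. The connections are
$$
\upsilon_1=y,\qquad \upsilon_{i+1}=z^i_{m_i},\quad \psi_i=z^{i+1}_2\quad(1\le i<q),\qquad \psi_q=\varphi_s(\hat x). \tag{7}
$$
The estimate $\hat x$ lists $z^1$, followed by $z^2,\dots,z^q$ with their first entries removed.

**Proposition 1.** *Let $2\le p\le n$. There are constants $\theta_1,\dots,\theta_q>0$ for which (6)–(7) is a high-gain observer. It has gain power at most $p$, at most $q\kappa(p)$ gains, and dimension at most $pq\kappa(p)$.*

**Proof.** *Step 1: a sufficient condition.* Let $\Delta_n=\operatorname{diag}(1,\ell,\dots,\ell^{n-1})$. Suppose that there are a constant matrix $T$ and *weights* $\mu_1,\dots,\mu_N\in[0,n-1]$ such that, with $\Delta=\operatorname{diag}(\ell^{\mu_i})$, for all $\ell>0$:

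- (H1) $F(\ell)T+G(\ell)C_n=TA_n$, $\;E=TB_n$, $\;LT=I_n$;
- (H2) $F(\ell)=\ell\Delta F(1)\Delta^{-1}$, $\;G(\ell)=\ell\Delta G(1)$, $\;\Delta T=T\Delta_n$, $\;L\Delta=\Delta_nL$;
- (H3) $F(1)$ is Hurwitz.

Then (4) follows by the usual high-gain argument. Indeed, $\varepsilon=\Delta^{-1}\eta$ satisfies
$$
\dot\varepsilon=\ell F(1)\varepsilon+\ell G(1)\nu+\ell^{1-n}E\big(\varphi_s(\hat x)-\varphi(x)\big)-T\Delta_n^{-1}d .
$$
For $\ell\ge1$ we have $\|\varepsilon\|\le\|\eta\|\le\ell^{n-1}\|\varepsilon\|$. The third term on the right is therefore bounded by a constant times $\|\varepsilon\|$, uniformly in $\ell$.

Let $V=\varepsilon^\top Q\varepsilon$, where $QF(1)+F(1)^\top Q=-I$. For some $c$ independent of $\ell$,
$$
\dot V\le-(\ell-c)\|\varepsilon\|^2+c\|\varepsilon\|\big(\ell|\nu|+\|\Delta_n^{-1}d\|\big).
$$
For $\ell\ge\max\{1,2c\}$, the comparison lemma gives
$$
\|\varepsilon(t)\|\le c'\big(e^{-c_2\ell t}\|\varepsilon(0)\|+\|\ell^{-1}\Delta_n^{-1}d\|_\infty+\|\nu\|_\infty\big),
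$$
with $c',c_2>0$ independent of $\ell$. Since $\ell^{n-1}\Delta_n^{-1}=\Gamma(\ell)$, this implies (4).

*Step 2: one cell.* Regard (6) as an observer for a plant of dimension $m$, with $\upsilon=y$ and $\psi=\varphi_s(z)$. Take $T=\operatorname{col}(I_m,0)$. Then (H1) holds, because $\zeta=0$ when $\xi=Tx$ and $y=x_1$. Giving the $i$-th entry of $z$ and of each $w_j$ the weight $i-1$ yields (H2). The characteristic polynomial of $F(1)$ is (5), so (H3) holds.

*Step 3: adding a cell.* Let primes denote a cell of order $m$. Let double primes denote an observer satisfying (H1)–(H3) for a plant of dimension $m''\ge2$. For a plant of dimension $m+m''-1$, connect them as in (7):
$$
\begin{aligned}
\dot\xi'&=F'(\theta\ell)\xi'+G'(\theta\ell)y+E'(L''\xi'')_2,\\
\dot\xi''&=F''(\ell)\xi''+G''(\ell)(L'\xi')_m+E''\varphi_s(\hat x).
\end{aligned}
$$
Each gain still multiplies one scalar signal, so the numbers of gains add. Condition (H1) holds with
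$$
Tx=\operatorname{col}\big(T'(x_1,\dots,x_m)^\top,\;T''(x_m,\dots,x_{m+m''-1})^\top\big).
$$

Keep the weights of $\xi'$ and increase those of $\xi''$ by $m-1$. Condition (H2) requires the coefficient from a state of weight $\mu$ to a state of weight $\tilde\mu$ to scale as $\ell^{1+\tilde\mu-\mu}$. The first coupling goes from weight $m$ to weight $m-1$, and it is constant. The second goes from weight $m-1$ to weight $\mu_i''+m-1$, and it scales as $\ell^{1+\mu''_i}$. The remaining identities in (H2) are inherited from the two subsystems.

At $\ell=1$, the linear part is a feedback loop of two stable single-input single-output systems. The second does not depend on $\theta$. By (H2), the first has transfer function
$$
B_m^\top L'\big(sI-F'(\theta)\big)^{-1}E'=\theta^{-1}B_m^\top L'\big(\theta^{-1}sI-F'(1)\big)^{-1}E',
$$
whose $H_\infty$ norm is proportional to $1/\theta$. The small-gain theorem gives (H3) for large $\theta$.

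To finish, start from cell $q$ with $\theta_q=1$ and add cells $q-1,\dots,1$. Each has at most $\kappa(p)$ gains and at most $p\kappa(p)$ states. $\triangleleft$

## III. About the Least Number of Gains

We first show that Proposition 1 is optimal up to the factor $\kappa(p)$. The lower bounds use only (2)–(4), and do not assume the scaling property (H2).

**Proposition 2.** *Consider a high-gain observer of dimension $N$ with $k$ gains.*

1. *If its gain power is at most $p$, where $2\le p\le n$, then $k\ge q$ and $N\ge n-1+q$.*
2. *If its gain power is at most 2, then $k\ge n$.*
3. *Whatever its gain power, $k\ge\log_2(n+1)$. If $N=n$, then $k\ge n$.*

**Proof.** Take $\mathcal X=\mathbb R^n$, $\varphi=\varphi_s=0$, $d=0$, $\nu=0$ and $\ell\ge\ell^\star$. Write $\chi(s)=\det(sI-F)$.

For $x=0$, (4) shows that every eigenvalue of $F$ has real part at most $-c_2\ell$. Hence
$$
\chi(0)\ge(c_2\ell)^N. \tag{8}
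$$
For $\xi(0)=Tx(0)$, (4) gives $\xi\equiv Tx$, so $FT+GC_n=TA_n$. Applying this identity to $v=(1,s,\dots,s^{n-1})^\top$ gives $(sI-F)Tv=s^nTB_n+G$. Since $F$ is invertible and $LT=I_n$,
$$
H(s):=B_n^\top L(sI-F)^{-1}G=s^{n-1}+O(s^n)\qquad(s\to0). \tag{9}
$$

*1)* By (9), $\chi(0)$ is the coefficient of $s^{n-1}$ in
$$
\chi(s)H(s)=\det\begin{pmatrix}sI-F&G\\-B_n^\top L&0\end{pmatrix}.
$$
Regard this determinant as a polynomial in $s$ and in $k$ independent variables standing for the gains $\ell^{p_j}$. Each gain enters through a matrix of rank at most one, so it appears with degree at most one. The last row is constant, so the total degree is at most $N$. The coefficient of $s^{n-1}$ therefore has degree at most
$$
\delta=\min\{k,\;N-n+1\}
$$
in the gains. Thus $\chi(0)=O(\ell^{p\delta})$, and (8) gives
$$
\delta+n-1\le N\le p\delta .
$$
It follows that $\delta\ge q$, which proves both assertions.

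*2)* For $p=2$, part 1 gives $k\ge n-1$. Suppose that $k=n-1$. The inequalities above then give $N=2k$. Now $\chi(0)$ is a linear combination of products of distinct gains. Hence $\chi(0)=O(\ell^N)$, and (8) forces $p_j=2$ for every $j$.

All $N$ eigenvalues have modulus at least $c_2\ell$, so each of them is $O(\ell)$. But $\operatorname{tr}F=t_0+t_1\ell^2$ for constants $t_0,t_1$, and therefore $t_1=0$. This contradicts $\operatorname{tr}F\le-Nc_2\ell$.

*3)* Write $\chi(s)=\sum_{i=0}^N\chi_is^i=R(s+c_2\ell)$. The polynomial $R$ has nonnegative coefficients, so $\rho R^{(i+1)}(\rho)\le NR^{(i)}(\rho)$ for $\rho>0$. Taking $\rho=c_2\ell$ gives
$$
0<\chi_{i+1}/\chi_i\le N/(c_2\ell),\qquad 0\le i<N.
$$
Each $\chi_i$ is a linear combination of the at most $2^k$ powers of $\ell$ obtained as products of distinct gains. By the last inequality, the $N+1$ coefficients have distinct leading powers. Hence $2^k\ge N+1\ge n+1$.

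If $N=n$, then $T^{-1}FT=A_n-T^{-1}GC_n$, and the $\chi_i$ are affine in the gains. At most $k+1$ powers occur, so $k\ge n$. $\triangleleft$

Additional states are thus necessary for any saving. The next three designs are elementary, and for moderate $p$ they use fewer gains than Proposition 1 guarantees. The first borrows the tridiagonal pattern of a lossless ladder with one damping element. The other two use the baby-step giant-step splitting of a polynomial [13].

**Proposition 3.** *For every $n\ge2$ there are high-gain observers with the following properties.*

1. *Gain power 2, dimension $2n-2$ and $n$ gains. The characteristic polynomial of $F(1)$ can be any monic Hurwitz polynomial of degree $2n-2$ outside a proper algebraic subset.*
2. *Gain power at most $p$ and at most $2q+2p-2$ gains, for any $2\le p\le n$.*
3. *Gain power $n$, dimension $n+h-1$ and $h-1+\lceil n/h\rceil$ gains, for any $1\le h\le n$. The characteristic polynomial of $F(1)$ can be any monic Hurwitz polynomial of degree $n+h-1$.*

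**Proof.** In each case the state consists of $\hat x$ and auxiliary variables, $T=\operatorname{col}(I_n,0)$, and $\hat x_i$ has weight $i-1$. With the weights indicated below, (H1) and (H2) follow by substitution. It remains to obtain (H3).

*1)* Introduce states $w_1,\dots,w_{n-2}$, where $w_i$ has weight $i$. With the abbreviations $w_0=\hat x_1-y$, $w_{n-1}=\ell w_{n-2}$ and $\hat x_{n+1}=\varphi_s(\hat x)$, take
$$
\begin{aligned}
\dot{\hat x}_1&=\hat x_2-\beta_0w_1,\\
\dot{\hat x}_i&=\hat x_{i+1}-\alpha_{i-2}\,\ell^2w_{i-2},&&i=2,\dots,n,\\
\dot w_i&=\ell^2w_{i-1}-\beta_iw_{i+1},&&i=1,\dots,n-2.
\end{aligned} \tag{10}
$$
The $n$ amplified signals are $\ell^2w_0,\dots,\ell^2w_{n-2}$ and $\ell w_{n-2}$.

Set $\ell=1$, and temporarily set $\beta_{n-2}=0$. Let $U_j$ be the characteristic polynomial of the principal submatrix on $\hat x_1,\dots,\hat x_{j+2},w_1,\dots,w_j$. Then
$$
U_{-1}=1,\qquad U_0=s^2+\alpha_0,\qquad U_j=s^2\big(U_{j-1}+\beta_{j-1}U_{j-2}\big)+\alpha_j. \tag{11}
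$$
To see this, expand the determinant over disjoint cycles of the signal-flow graph. There are three cases.

- The only cycle through $\hat x_{j+2}$ visits every node. It contributes $\alpha_j$.
- If neither $\hat x_{j+2}$ nor $w_j$ is covered, the contribution is $s^2U_{j-1}$.
- Otherwise $w_j$ forms a 2-cycle with $w_{j-1}$, where $w_0$ is the node $\hat x_1$. This leaves $\hat x_{j+2}$ and $\hat x_{j+1}$ uncovered, and contributes $s^2\beta_{j-1}U_{j-2}$.

Restoring $\beta_{n-2}$ adds a self-loop at $w_{n-2}$. The characteristic polynomial of $F(1)$ is therefore
$$
P=U_{n-2}+\beta_{n-2}\,s\,U_{n-3}. \tag{12}
$$

Conversely, let a monic $P$ be given. Its even and odd parts determine $U_{n-2}$, $\beta_{n-2}$ and $U_{n-3}$. For $j=n-2,\dots,1$, set $\alpha_j=U_j(0)$ and write
$$
(U_j-\alpha_j)/s^2-U_{j-1}=\beta_{j-1}U_{j-2},
$$
with $U_{j-2}$ monic of degree $2j-2$. Finally, set $\alpha_0=U_0(0)$.

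This procedure succeeds if none of the $\beta_i$ vanishes. Each $\beta_i$ is a rational function of the coefficients of $P$. None is identically zero, because the procedure inverts (11)–(12) on any polynomial generated with all $\beta_i=1$. It therefore succeeds outside a proper algebraic subset, which cannot contain the open set of Hurwitz polynomials.

*2)* Let $a=n+q-1$, so that $a\le qp$. We first construct a Hurwitz polynomial of the form (5) with $a_1=a$ and all other lengths at most $p$.

Let the first chain satisfy $s^a\zeta_1=v$. For a monic polynomial $\pi$ of degree $p-1$, realize each of the filters $\pi(s)\sigma_1=\zeta_1$ and $\pi(s)\sigma_2=v$ by $p-1$ chains of length one. The derivatives of $\sigma_1,\sigma_2$ up to order $p-1$ are then linear combinations of chain outputs.

Generate $v$ by $q$ chains of length $p$ in series, adding a combination of these derivatives at the input of each chain. This realizes
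$$
s^{qp}v=-\alpha(s)\sigma_2-\beta(s)\sigma_1
$$
for arbitrary polynomials $\alpha,\beta$ of degree less than $qp$. The characteristic polynomial is
$$
\pi(s)\big[s^{a+qp}\pi(s)+s^a\alpha(s)+\beta(s)\big].
$$
Choose $\pi,\alpha,\beta$ so that the bracket equals $(s+1)^{p-1}(s+\epsilon)^{a+qp}$. As $\epsilon\to0$, the polynomial $\pi$ tends to $(s+1)^{p-1}$. The product is thus Hurwitz for small $\epsilon>0$.

Use the resulting $K$ in (6), with $z=\hat x\in\mathbb R^n$, but replace the term $-\ell^n(K\zeta)_1$ by $\ell^{m_q}v_{q-1}$, where
$$
v_0=-(K\zeta)_1,\qquad \dot v_i=\ell^{m_i}v_{i-1}\quad(1\le i<q).
$$
Here the $m_i$ are as in Section II, and $v_i$ has weight $\sum_{j\le i}(m_j-1)$. At $\ell=1$, the states $\hat x$ and $v_1,\dots,v_{q-1}$ form the chain of length $a$. That chain uses $q$ gains, and the others use $q+2(p-1)$.

*3)* Introduce states $w_1,\dots,w_{h-1}$ of weight zero, with
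$$
\dot w_i=\ell w_{i-1},\qquad w_0=\hat x_1-y-\sum_{i=1}^{h-1}\alpha_iw_i .
$$
For $0\le j<\lceil n/h\rceil$, subtract $\ell^{n-jh}\sum_{i=0}^{h-1}\beta_{ji}w_i$ from row $n-jh$ of $\dot{\hat x}=A_n\hat x+B_n\varphi_s(\hat x)$. At $\ell=1$ the characteristic polynomial is
$$
s^n\Big(s^{h-1}+\sum_{i=1}^{h-1}\alpha_is^{h-1-i}\Big)+\sum_{j,i}\beta_{ji}s^{jh+h-1-i},
$$
and every coefficient other than the leading one can be assigned. $\triangleleft$

By Proposition 2, observer (10) has both the least number of gains and the least dimension possible at gain power 2. The third design needs at most $2\lceil\sqrt n\,\rceil-1$ gains when $h=\lceil\sqrt n\,\rceil$, and it already saves one gain for $n=4$.

## IV. Example: Observer for a System of Dimension Five

In [3], an uncertain Van der Pol oscillator is immersed into (1) with $n=5$. The observer used there has eight states and eight gains, and its linear part has the eigenvalues $-10,-20,-20,-30,-30,-40,-40,-50$.

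Observer (10) obtains this spectrum with eight states and five gains. Take $\ell=10$ and
$$
P=(s+1)(s+2)^2(s+3)^2(s+4)^2(s+5).
$$
The procedure above gives
$$
\begin{aligned}
U_3&=s^8+246s^6+4869s^4+13604s^2+2880,\\
U_2&=s^6+58.5s^4+436.5s^2+404,\\
U_1&=s^4+23.64s^2+70.4,\\
U_0&=s^2+2615/249,
\end{aligned}
$$
and the exact coefficients of Table 1.

| $i$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\alpha_i$ | $2615/249$ | $70.4$ | $404$ | $2880$ |
| $\beta_i$ | $23.64-2615/249$ | $34.86$ | $187.5$ | $24$ |

*Table 1: Coefficients of observer (10) for $n=5$.*

When $\varphi_s=0$, the transfer function from $y$ to $\hat x_5$ has relative degree four in both observers. By (9), it equals $\chi(0)s^4/\chi(s)$ in both. In this linear case, removing three gains leaves the response of the last estimate to noise unchanged.

## V. Conclusions

Within the class (2)–(4), additional states can reduce the number of gains as well as their power. The least number is $n$ at power 2. It has order $n/p$ at powers $p\le\sqrt n$, and it is $n/p^{1-o(1)}$ throughout the range $p\le n$.

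With unrestricted power, the minimum lies between $\log_2(n+1)$ and $\exp O(\sqrt{\log n\,\log\log n})$. We have not determined its exact order. We have also not optimized the fixed coefficients or the constants in (4), which depend on $n$ and $p$. The construction behind Proposition 1 separates its eigenvalues very widely, so for small $n$ the designs of Proposition 3 are the natural ones to implement.

## Appendix

### A. Procedure to construct the matrix $K$ of Lemma 1

A *network* is a linear system made of integrator chains that are accessed only at their ends:
$$
\zeta_j^{(a_j)}=(-K\zeta+Bv)_j,\qquad z=C\zeta+Dv .
$$
Here $v$ is the input, $z$ is the output, and all matrices are real and constant. Its *order* is $\sum_ja_j$. With $\Lambda(s)=\operatorname{diag}(s^{a_j})$, its characteristic polynomial is $\det(\Lambda+K)$ and its transfer matrix is $D+C(\Lambda+K)^{-1}B$. Three facts follow from the definition.

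- Series, parallel and well-posed feedback connections of networks are networks on the union of their chains.
- Cutting a chain into two chains in series changes neither the transfer matrix nor the characteristic polynomial.
- Multiplying all lengths by $a$ changes the transfer matrix from $Z(s)$ to $Z(s^a)$.

The procedure copies the roots of a stable network into many frequency bands, in the spirit of the reactance transformations of filter synthesis. It needs few chains because it treats many chains of equal length together. For this it uses the cyclic representation of periodic systems [14], and a dyadic splitting like that of on-line multiplication [15].

Fix $r\ge1$ and put $u=2^r$ and $b=3u$. Let $S$ be the cyclic shift on $\mathbb R^u$, given by $(Sx)_i=x_{i+1}$ with indices modulo $u$.

**Lemma 2.** *Let $f$ be a real proper rational function with exactly $b$ poles, all simple, real and nonzero. Then $f(sS)$ is the transfer matrix of a network of order $ub$ with $u(2r+3)$ chains. The longest chains have length $u$, and each length occurs a multiple of $u$ times.*

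**Proof.** Call a *line* of length $h$ and width $m$ a system
$$
sY_{i+1}=Y_i+\beta_iv_i,\qquad z_i=\gamma_i^\top Y_i,\qquad 0\le i<h,
$$
where $Y_i,\beta_i,\gamma_i\in\mathbb R^m$. Its inputs are $Y_0$ and the scalars $v_i$. Its outputs are $Y_h$ and the scalars $z_i$.

Suppose that $m\ge2h$. The common kernel of the $\gamma_i^\top$ has dimension at least $m-h$, and the span of the $\beta_i$ has dimension at most $h$. Hence that kernel contains a subspace $W$ of dimension $m-2h$ that meets the span only at zero. Choose a complement $W'$ of $W$ containing the span.

The components of the $Y_i$ in $W$ are not driven by the $v_i$ and do not affect the $z_i$. They form $m-2h$ uninterrupted chains of length $h$. The components in $W'$ form a line of length $h$ and width $2h$.

Apply this splitting to a line of length $u$ and width $3u$. It gives $u$ chains of length $u$ and one line of length $u$ and width $2u$. Next, a line of length $h\ge2$ and width $2h$ is a series connection of two lines of length $h/2$. Each of these splits into $h$ chains of length $h/2$ and a line of length $h/2$ and width $h$.

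Each of the $r$ successive halvings thus produces $2u$ chains, of lengths $u/2,u/4,\dots,1$ respectively. There remain $u$ lines of length one and width two, which are $2u$ further chains of length one. Altogether there are $u(2r+3)$ chains, of total length
$$
u^2+2u(u-1)+2u=ub .
$$

It remains to obtain $f(sS)$ from such a line. Write
$$
f(x)=f_0+\rho^\top(xI-\Theta)^{-1}\mathbf 1,
$$
where $\Theta$ is the invertible diagonal matrix of the poles and $\mathbf 1$ is the vector of ones. The relation $z=f(sS)v$ is realized by
$$
sX_{i+1}=\Theta X_i+\mathbf 1v_i,\qquad z_i=\rho^\top X_i+f_0v_i,\qquad X_u=X_0,
$$
for $0\le i<u$. The substitution $X_i=\Theta^iY_i$, $0\le i\le u$, turns this into a line of length $u$ and width $b$, with the feedthrough $f_0v$ and the feedback $Y_0=\Theta^uY_u$. The feedback is well posed because $Y_u$ is a state. $\triangleleft$

**Lemma 3.** *Suppose that a network with $k$ chains has a Hurwitz characteristic polynomial, and that each of its lengths occurs a multiple of $u$ times. Then there is a network with the same two properties that has $(4r+6)k$ chains, and whose longest chain is $u$ times as long.*

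**Proof.** For $R>1$ define
$$
f_R(x)=\frac{\prod_{i=0}^{b-2}\big(1+xR^{-4i-3}\big)}{\prod_{i=0}^{b-1}\big(1+xR^{-4i-1}\big)},\qquad Z_R(s)=s\,f_R(sS)\,f_R(sS^{-1}).
$$
The matrix $Z_R$ is strictly proper. If $J$ reverses the order of the coordinates, then $JSJ=S^{-1}$, and so
$$
Z_R(s)=S^{-1}\big[(sS)f_R(sS)\big]\,J\,f_R(sS)\,J .
$$
Lemma 2 applies to both $xf_R(x)$ and $f_R(x)$. Therefore $Z_R$ is realized by a network of order $2ub$ with $u(4r+6)$ chains.

Let $0\le t<b$. As $R\to\infty$,
$$
R^{2t}f_R(R^{4t}\sigma)\to1,\qquad R^{2t+1}f_R(R^{4t+2}\sigma)\to\sigma^{-1},
$$
uniformly on compact subsets of $\mathbb C\setminus\{0\}$. Indeed, for each $i<t$ the ratio of the two factors with index $i$ is asymptotic to $R^{-2}$. In the second limit, the denominator factor with $i=t$ is asymptotic to $R\sigma$. All other factors tend to one.

Since $S$ is unitarily diagonalizable with eigenvalues of modulus one, we may replace $\sigma$ by $\sigma S$ and by $\sigma S^{-1}$ in these limits. The powers of $S$ cancel in the product, and
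$$
Z_R(R^{4t}\sigma)\to\sigma I_u,\qquad Z_R(R^{4t+2}\sigma)\to\sigma^{-1}I_u. \tag{13}
$$

Let the given network have characteristic polynomial $P=\det(\Lambda+K)$, of degree $M$. Partition its chains into groups of $u$ chains of equal length. Replace each group of length $a$, whose transfer matrix is $s^{-a}I_u$, by the network realizing $Z_{R^a}(s^a)$. Let $\mathcal Z_R$ be the resulting block diagonal transfer matrix, and close the loop through the same matrix $-K$.

The loop is well posed because $\mathcal Z_R$ is strictly proper. It is a network of order $2bM$, with the stated number of chains, multiplicities and maximal length. Its characteristic polynomial is the open-loop characteristic polynomial times $\det(I+K\mathcal Z_R)$. It therefore suffices to find $2bM$ zeros of $\det(I+K\mathcal Z_R)$ in the open left half-plane, counted with multiplicity.

By (13), for $j=0,\dots,2b-1$,
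$$
\det\big(I+K\mathcal Z_R(R^{2j}\sigma)\big)\;\to\;
\begin{cases}
\det\big(I+K\Lambda(\sigma)\big)=\sigma^MP(1/\sigma),&j\text{ even},\\[1mm]
\det\big(I+K\Lambda(\sigma)^{-1}\big)=\sigma^{-M}P(\sigma),&j\text{ odd},
\end{cases}
$$
uniformly on compact subsets of $\mathbb C\setminus\{0\}$. Each limit has $M$ zeros in the open left half-plane.

Choose a closed disc $\Omega$ in that half-plane whose interior contains the roots of $P$ and their reciprocals. The poles of $\mathcal Z_R$ have moduli $R^{4i+1}$, so for large $R$ the functions on the left are holomorphic near $\Omega$. By Rouché's theorem, $\det(I+K\mathcal Z_R)$ then has $M$ zeros in each disc $R^{2j}\Omega$. For large $R$ these $2b$ discs are disjoint. This accounts for all $2bM$ eigenvalues. $\triangleleft$

**Proof of Lemma 1.** Start with $u$ chains of length one and $K=I_u$. Apply Lemma 3 a total of $\tau=\lceil(\log_2m)/r\rceil$ times. The resulting network has a Hurwitz characteristic polynomial and $u(4r+6)^\tau$ chains. Its maximal length $u^\tau$ satisfies $m\le u^\tau<um$.

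Cut every chain into pieces of length $m$ and at most one shorter piece. Each chain gives at most $u$ pieces, and a longest chain gives at least one piece of length exactly $m$, which we number first. There are at most $4^r(4r+6)^\tau$ chains in all. Minimizing over $r$ completes the proof. $\triangleleft$

## References

[1] J.-P. Gauthier, H. Hammouri and S. Othman, "A simple observer for nonlinear systems: applications to bioreactors," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[2] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

[3] D. Astolfi and L. Marconi, "A high-gain nonlinear observer with limited gain power," *IEEE Trans. Automat. Control*, vol. 60, 2015. arXiv:1501.04330.

[4] A. R. Teel, "Further variants of the Astolfi/Marconi high-gain observer," *Proc. American Control Conference*, 2016.

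[5] L. Wang, D. Astolfi, L. Marconi and H. Su, "High-gain observers with limited gain power for systems with observability canonical form," *Automatica*, vol. 75, 2017.

[6] H. K. Khalil, "Cascade high-gain observers in output feedback control," *Automatica*, vol. 80, 2017.

[7] D. Astolfi, L. Marconi, L. Praly and A. R. Teel, "Low-power peaking-free high-gain observers," *Automatica*, vol. 98, pp. 169–179, 2018.

[8] D. Astolfi, L. Zaccarian and M. Jungers, "On the use of low-pass filters in high-gain observers," *Systems & Control Letters*, vol. 148, 2021.

[9] X. Wang, "Pole placement by static output feedback," *J. Math. Systems, Estimation, and Control*, vol. 2, 1992.

[10] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[11] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," *Proc. FOCS*, 2019. arXiv:1811.05115.

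[12] "A disproof of the $\tau$-conjecture for Newton polygons," arXiv:2612.49731.

[13] M. S. Paterson and L. J. Stockmeyer, "On the number of nonscalar multiplications necessary to evaluate polynomials," *SIAM J. Comput.*, vol. 2, 1973.

[14] S. Bittanti and P. Colaneri, "Invariant representations of discrete-time periodic systems," *Automatica*, vol. 36, 2000.

[15] M. J. Fischer and L. J. Stockmeyer, "Fast on-line integer multiplication," *J. Comput. System Sci.*, vol. 9, 1974.
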